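# Direction-independent Fritz John multipliers in discontinuous multivalued optimization: a sharp scale of rules using approximations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Fritz John rule of Khanh and Tung for multivalued vector optimization, the multipliers and the approximating operators change with the direction. We determine how much of this dependence can be removed without continuity of the data. The cones are assumed to have nonempty interior, and the approximations satisfy a pointwise compactness condition and a condition for complementary slackness. If the approximated part of the data can be approached in graph by continuous mappings along $k$-parameter families of points, then any $k$ continuous functions of the normalized multipliers can be kept constant over all directions. In finite dimensions this applies to data of class $W^{s,p}$ with $sp\ge k$. For such data on $\mathbb R^n$, with compact convex approximations, a single multiplier rule is valid for all problems if and only if $sp\ge\min\{d,n-1\}$, where $d$ is the dimension of the set of normalized multipliers. For componentwise orders with $m$ objectives and active constraints in total, the least number of operators that suffices for a direction-independent rule in all dimensions $n$ is $m-\min\{\lfloor sp\rfloor,d\}$. A second-order rule is also proved.

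**Keywords:** approximations, multivalued vector optimization, weak efficiency, Fritz John conditions, approachable multifunctions, Sobolev mappings

**Mathematics Subject Classification:** 90C29, 90C46, 49J52, 46E35

## 1. Introduction

Approximations [1, 10] are sets of linear operators that serve as a derivative at one point, and they can exist at points of discontinuity. They were applied to vector optimization in [11] and to multivalued problems in [12, 13, 14]. For later developments see [5, 6]. The main necessary condition of Khanh and Tung [13, Theorem 3.4] says that, at a local weak efficient solution, for each direction $u$ there are approximating operators $P,Q$ and multipliers $(\varphi,\psi)\ne0$ with
$$\langle\varphi,Pu\rangle+\langle\psi,Qu\rangle\ge0.\tag{1.1}$$
All four objects may depend on $u$. In the classical rule one quadruple serves every $u$. This is a strictly stronger requirement, even for compact convex approximations (Example 3.7).

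Rules with the classical order of quantifiers are known for data differentiable at the point [8, 9] and for continuous data with pseudo-Jacobians [15]. They also follow from Sussmann's theory [18], which uses multifunctions that can be approximated in graph by continuous mappings on all compact sets. The recent paper [7] takes convex processes as multipliers, under Lipschitz-type assumptions. We know of no result for the range between arbitrary data and these regular classes.

The purpose of this paper is to describe that range. We measure regularity by an integer $k$, through a property called $k$-approachability. Every mapping is $0$-approachable. A mapping on $\mathbb R^n$ is $k$-approachable if it is continuous outside a set of zero $(n-k)$-dimensional Hausdorff measure, or if it has finite-dimensional values and is of class $W^{s,p}$ with $sp\ge k$. Under the hypotheses (H1)–(H3) of Section 3 we prove the following.

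* For $k$-approachable data, any $k$ continuous functions of the normalized multipliers can be given values independent of the direction (Theorem 3.4). The case $k=0$ is [13, Theorem 3.4], with corrections explained in Remark 3.5.
* One multiplier serves all directions once $k\ge\min\{d,\dim X-1\}$, where $d$ is the dimension of the set of normalized multipliers and $X$ is the decision space.
* For componentwise orders with $m$ objectives and active constraints, there is a direction-independent rule with $m-\min\{k,d\}$ operators from the closed convex hulls of the (truncated) approximations (Corollary 3.6).
* In finite dimensions these numbers are optimal (Theorems 4.2 and 4.3). The first two are optimal for every choice of the cones, and the third is optimal when $\dim X$ is unrestricted.

We claim no novelty for the extreme cases of arbitrary data and of continuous data. The contribution is the scale between them and its sharpness. Equality constraints and sufficient conditions are not considered.

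Several tools are borrowed. The use of fixed points in multiplier rules with little regularity is due to Halkin [8], among others. Our regularity notion is a version, with restricted dimension, of the graph approximability of Cellina [3] and Sussmann [18]. Restricting Sobolev mappings to generic skeleta and averaging them are standard devices in the topology of such mappings; see White [19] and Brezis and Nirenberg [2].

The rest of this section fixes notation. Section 2 gives criteria for approachability. Section 3 contains the necessary conditions of orders 1 and 2, and Section 4 proves sharpness.

Throughout, $X,Y,Z$ are real normed spaces, and products carry the maximum norm unless declared Euclidean. The cones $C\subsetneq Y$ and $D\subseteq Z$ are closed and convex with nonempty interior, and $C^*,D^*$ are their positive polar cones. We fix a convex set $S\subseteq X$ containing the reference point $x_0$ and put
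$$V=\operatorname{cone}(S-x_0),\qquad T=\operatorname{cl}V.$$
The set $S$ accounts for the domains of the data. If $x_0\in\operatorname{int}S$, then $V=T=X$. For Sobolev spaces $W^{s,p}$ we always assume $0<s\le1\le p<\infty$.

**Definition 1.1** ([12, 13]). Let $F:X\to2^Y$ and $y_0\in F(x_0)$.

(i) A set $A\subseteq L(X,Y)$ is an *approximation* of $F$ at $(x_0,y_0)$ if
$$\inf_{y\in F(x)}\operatorname{dist}\big(y-y_0,A(x-x_0)\big)=o(\|x-x_0\|)$$
as $x\to x_0$ in $\operatorname{dom}F$. It is a *strong approximation* if this holds with the supremum in place of the infimum.

(ii) $A$ is *asymptotically p-compact* if every bounded sequence in $A$ has a pointwise convergent subsequence and, whenever $P_n\in A$ and $\|P_n\|\to\infty$, a subsequence of $P_n/\|P_n\|$ converges pointwise to a nonzero operator. We write $\text{p-}A$ for the set of pointwise limits of sequences in $A$, together with the nonzero pointwise limits of sequences $t_nP_n$ with $t_n\to0^+$ and $P_n\in A$.

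## 2. Approachable multifunctions

A *$k$-parameter set* is a compact subset of a finite simplicial complex of dimension at most $k$. Every compact subset of $\mathbb R^k$ is one.

**Definition 2.1.** A mapping $H:S\to2^{Y\times Z}$ is *$k$-approachable* near $x_0$ if there is an open neighborhood $U$ of $x_0$ with the following property. For every $k$-parameter set $E$, every continuous $\gamma:E\to(S\cap U)\setminus\{x_0\}$ and every $\varepsilon>0$, there is a continuous $\eta:E\to Y\times Z$ with
$$\operatorname{dist}\big((\gamma(c),\eta(c)),\operatorname{gr}H\big)<\varepsilon\quad\text{for all }c\in E.$$
It is *$\infty$-approachable* if it is $k$-approachable for every $k$.

The property becomes stronger as $k$ grows. Nothing is required at $x_0$ itself.

**Lemma 2.2.** *Let $\operatorname{int}S\neq\emptyset$, let $U$ be open, and let $E,\gamma,\varepsilon$ be as in Definition 2.1. Put $O=(\operatorname{int}S\cap U)\setminus\{x_0\}$. There is a continuous $\gamma_1:E\to O$ with $\sup_E\|\gamma_1-\gamma\|<\varepsilon$ whose image lies in finitely many affine subspaces of dimension at most $k$.*

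**Proof.** Replacing $\gamma$ by $(1-t)\gamma+t\bar x$, with $\bar x\in\operatorname{int}S$ and $t>0$ small, we may assume that $\gamma(E)$ is a compact subset of the open set $O$. Subdivide the complex and retain the simplices that meet $E$. To each of their vertices assign the value of $\gamma$ at a nearest point of $E$, and extend affinely. By uniform continuity, these mappings converge to $\gamma$ uniformly on $E$ as the mesh tends to zero. □

**Proposition 2.3.** *Let $U$ be an open neighborhood of $x_0$. The mapping $H$ is $k$-approachable near $x_0$ in each of the following cases.*

(i) *$k=0$ and $H$ has nonempty values on $(S\cap U)\setminus\{x_0\}$.*

(ii) *The restriction of $H$ to $(S\cap U)\setminus(\Sigma\cup\{x_0\})$ has nonempty convex values and is upper or lower semicontinuous. Here either $\Sigma=\emptyset$, or $\operatorname{int}S\ne\emptyset$ and one of the following holds:*

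* (a) *$X=\mathbb R^n$, $k\le n$ and $\mathcal H^{n-k}(\Sigma)=0$;*
* (b) *$X$ is complete and $\Sigma$ is covered by countably many closed affine subspaces of codimension greater than $k$.*

(iii) *$X=\mathbb R^n$, the spaces $Y,Z$ are finite dimensional, and $\operatorname{int}S\ne\emptyset$. Moreover, $h(x)\in H(x)$ almost everywhere in $O=(\operatorname{int}S\cap U)\setminus\{x_0\}$ for some $h\in W^{s,p}_{\rm loc}(O)$ with $sp\ge k$.*

**Proof.** (i) In this case $E$ is finite, so the claim is immediate.

(ii) Suppose first that $K=\gamma(E)$ misses $\Sigma$. We recall the constructions of [16] and [3].

If $H$ is lower semicontinuous, cover $K$ by finitely many of the relatively open sets $\{x:\operatorname{dist}(w_i,H(x))<\varepsilon\}$, where $w_i\in Y\times Z$. For a subordinate partition of unity $(\rho_i)$, the mapping $\eta_0=\sum\rho_iw_i$ satisfies $\operatorname{dist}(\eta_0(x),H(x))<\varepsilon$.

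If $H$ is upper semicontinuous, cover $K$ by finitely many balls $B(x_i,\delta_i)$, with $x_i\in K$ and $\delta_i<\varepsilon$, such that $H(K\cap B(x_i,2\delta_i))$ lies in the open $\varepsilon$-neighborhood of $H(x_i)$. Choose $w_i\in H(x_i)$ and put $\eta_0=\sum\rho_iw_i$ for a subordinate partition of unity. Given $x$, take the index $i$ with $\rho_i(x)>0$ for which $\delta_i$ is largest. Then $\|x-x_i\|<\varepsilon$ and $\operatorname{dist}(\eta_0(x),H(x_i))<\varepsilon$.

In both cases $\eta=\eta_0\circ\gamma$ is as required.

In general, take $\gamma_1$ from Lemma 2.2. It suffices to find arbitrarily small $a\in X$ such that $\gamma_1+a$ misses $\Sigma$. This holds if $a\notin\Sigma-\Gamma$ for each of finitely many affine subspaces $\Gamma$ of dimension at most $k$. In case (a), each $\Sigma-\Gamma$ is Lebesgue null, because every orthogonal projection of $\Sigma$ onto an $(n-k)$-dimensional subspace is null. In case (b), it is covered by countably many proper closed affine subspaces, and Baire's theorem applies.

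(iii) The case $k=0$ is clear. Otherwise let $j=\min\{k,n\}$, take $\gamma_1$ from Lemma 2.2, and choose an open set $O'\Subset O$ containing $\gamma_1(E)$. On $O'$ put
$$g=|\nabla h|^p\quad(s=1),\qquad g(x)=\int_{O'}\frac{|h(x)-h(x')|^p}{|x-x'|^{n+sp}}\,dx'\quad(s<1),$$
and put $g=0$ elsewhere. Then $g\in L^1(\mathbb R^n)$.

Let $h_\delta(x)$ be the mean of $h$ over $B=B(x,\delta)\subseteq O'$, where $\delta\le1$. Poincaré's inequality (for $s=1$) or Jensen's inequality (for $s<1$) gives
$$\frac1{|B|}\int_B|h-h_\delta(x)|^p\le c_1\delta^{sp-n}\int_Bg\le c_1\delta^{j-n}\int_Bg.\tag{2.1}$$

Consider a $j$-dimensional affine subspace $\Gamma$, and choose orthonormal coordinates with $\Gamma=\mathbb R^j\times\{0\}$. Almost every $b\in\mathbb R^{n-j}$ is a Lebesgue point of the integrable mapping $b\mapsto g(\cdot,b)\in L^1(\mathbb R^j)$. For such $b$ and $x=(\xi,b)$,
$$\delta^{j-n}\int_{B(x,\delta)}g\le c_2\int_{|\xi'-\xi|<\delta}g(\xi',b)\,d\xi'+\delta^{j-n}\int_{|b'-b|<\delta}\|g(\cdot,b')-g(\cdot,b)\|_{L^1}\,db'.$$
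Both terms tend to zero as $\delta\to0$, uniformly in $\xi$. If $j=n$, only the first term is present.

Consequently, for almost every small $a$, the left side of (2.1) tends to zero uniformly on $\gamma_1(E)+a$. The set of points $x'\in B$ at which $|h(x')-h_\delta(x)|^p$ does not exceed its mean has positive measure, so it contains a point with $h(x')\in H(x')$. Thus the continuous mapping $\eta=h_\delta\circ(\gamma_1+a)$ is as required when $a$ and $\delta$ are small. □

## 3. Necessary optimality conditions

For $F:X\to2^Y$ and $G:X\to2^Z$, we study the problem
$$(\mathrm P):\qquad\min F(x)\quad\text{s.t.}\quad G(x)\cap-D\ne\emptyset.$$
Let $y_0\in F(x_0)$ and $z_0\in G(x_0)\cap-D$. The pair $(x_0,y_0)$ is a *local weak efficient solution* if no feasible $x$ near $x_0$ has $(F(x)-y_0)\cap-\operatorname{int}C\ne\emptyset$.

Fix $e_C\in\operatorname{int}C$ and $e_D\in\operatorname{int}D$. For $\omega>0$ put
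$$\Phi=\{\varphi\in C^*:\langle\varphi,e_C\rangle=1\},\qquad\bar\Psi=\{\psi\in D^*:\langle\psi,e_D\rangle=1\},$$
$$\Psi=\{\psi\in\bar\Psi:\langle\psi,z_0\rangle=0\},\qquad\Psi_\omega=\{\psi\in\bar\Psi:\langle\psi,z_0\rangle\ge-\omega\}.$$
These sets are convex, weak\* compact and bounded in norm by some $\mu\ge1$. We always use the weak\* topology on them. Recall that $y\in-\operatorname{int}C$ if and only if $\langle\varphi,y\rangle<0$ for all $\varphi\in\Phi$, and that $z\in-D$ if and only if $\langle\psi,z\rangle\le0$ for all $\psi\in\bar\Psi$. Set
$$\Lambda=\Phi\times\Psi,\qquad\Lambda_\omega=\Phi\times\Psi_\omega,\qquad\bar\Lambda=\Phi\times\bar\Psi,\qquad d=\dim\Lambda\le\infty.$$
We write $\lambda=(\varphi,\psi)$. The sets $\Lambda_\omega$ decrease to $\Lambda$ as $\omega\downarrow0$.

If $z_0\in-\operatorname{int}D$, then $\Psi=\emptyset$. In this inactive case we put $\Lambda=\Lambda_\omega=\bar\Lambda=\Phi$ and delete all terms involving $\psi$. Hypothesis (H3) below then makes the constraint automatic near $x_0$ for the points used in the proofs.

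Let $A_F\subseteq L(X,Y)$ and $A_G\subseteq L(X,Z)$ be nonempty. To admit unbounded sets, fix $R>0$ and define the truncations
$$\hat P=P/\max\{1,\|P\|/R\},\qquad\hat A_F=\{\hat P:P\in A_F\},$$
and likewise $\hat A_G$. For bounded sets we take $R$ so large that nothing is truncated.

We consider a mapping $H:S\to2^{Y\times Z}$ with $H(x)\subseteq F(x)\times G(x)$, under the following hypotheses. The limits are taken as $x\to x_0$, $x\ne x_0$, uniformly in $(y,z)\in H(x)$.

**(H1)** Both $\operatorname{dist}(y-y_0,A_F(x-x_0))$ and $\operatorname{dist}(z-z_0,A_G(x-x_0))$ are $o(\|x-x_0\|)$.

**(H2)** The sets $\hat A_F(u)$ and $\hat A_G(u)$ are relatively compact for each $u\in X$.

**(H3)** Either $z_0=0$ or $\|z-z_0\|\to0$.

**Remark 3.1.** (i) If $A_F,A_G$ are strong approximations, every $H$ satisfies (H1). If they are approximations and $S\subseteq\operatorname{dom}F\cap\operatorname{dom}G$, then some single-valued, hence $0$-approachable, $H$ satisfies (H1).

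(ii) Suppose in the latter case that $A_F,A_G$ are convex, and that $F,G$ are lower semicontinuous with convex values outside $\Sigma$. Let $H(x)$ consist of the pairs in $F(x)\times G(x)$ for which both distances in (H1) are less than $r(\|x-x_0\|)$, with a suitable continuous $r(t)=o(t)$. This is an open condition on $(x,y,z)$. Hence $H$ is lower semicontinuous with nonempty convex values near $x_0$ outside $\Sigma\cup\{x_0\}$, and Proposition 2.3(ii) is available.

(iii) (H2) holds if $Y,Z$ are finite dimensional. It also holds under the assumption of [13] that $A_F,A_G$ are asymptotically p-compact. Indeed, every sequence in $\hat A_F$ then has a subsequence converging pointwise to a positive multiple of an element of $\text{p-}A_F$, and similarly for $G$. (H3) follows from (H1) if $A_G$ is bounded.

For $\lambda\in\bar\Lambda$ and $u\in X$ define
$$\sigma_F(\varphi,u)=\sup_{P\in A_F}\langle\varphi,\hat Pu\rangle,\qquad\sigma_G(\psi,u)=\sup_{Q\in A_G}\langle\psi,\hat Qu\rangle,$$
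$$\sigma(\lambda,u)=\max\{\sigma_F(\varphi,u),\sigma_G(\psi,u)\}.$$
The function $\sigma$ is sublinear and $\mu R$-Lipschitz in $u$. By (H2) it is continuous in $\lambda$, since bounded weak\* convergent nets converge uniformly on compact sets.

Let $q:\bar\Lambda\times V\to\mathbb R$. A *$k$-parameter descent family* for $q$ consists of numbers $\omega,\delta>0$, a $k$-parameter set $E$, a continuous surjection $\pi:\Lambda_\omega\to E$, and a continuous mapping $v$ of $E$ into a polytope contained in $V$, such that
$$q\big(\lambda,v(\pi(\lambda))\big)\le-\delta\quad\text{for all }\lambda\in\Lambda_\omega.$$
The next lemma constructs such families. The one after it will show that optimality excludes them.

**Lemma 3.2.** *Let $q$ be continuous in its first variable and convex in its second, and let $\pi:\Lambda\to\mathbb R^k$ be continuous. Suppose that for each $c\in\pi(\Lambda)$ there is $v_c\in V$ with $q(\lambda,v_c)<0$ for all $\lambda\in\Lambda$ such that $\pi(\lambda)=c$. Then $q$ has a $k$-parameter descent family.*

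**Proof.** Extend $\pi$ continuously to $\bar\Lambda$ by Tietze's theorem. For $c\in\pi(\Lambda)$ choose $\delta_c>0$ such that $q(\cdot,v_c)<-\delta_c$ on the compact set $\Lambda\cap\pi^{-1}(c)$. The compact sets
$$\{\lambda\in\Lambda_\omega:|\pi(\lambda)-c|\le\omega,\ q(\lambda,v_c)\ge-\delta_c\}$$
decrease to the empty set as $\omega\downarrow0$. So one of them, say the one with $\omega=\omega_c$, is empty.

Finitely many open balls $B(c_i,\omega_{c_i})$ cover $\pi(\Lambda)$. By compactness they also cover $E=\pi(\Lambda_\omega)$ for some $\omega\le\min_i\omega_{c_i}$. Take a subordinate partition of unity $(\rho_i)$ on $E$, and put $v=\sum\rho_iv_{c_i}$ and $\delta=\min_i\delta_{c_i}$. Convexity of $q$ gives the required inequality. □

**Lemma 3.3.** *Let $(x_0,y_0)$ be a local weak efficient solution of* (P). *Let $H$ be $k$-approachable near $x_0$ and satisfy* (H3), *and let $\omega>0$. Then there is a neighborhood $U_0$ of $x_0$ for which the following is impossible: there exist a $k$-parameter set $E$, continuous mappings $\pi:\Lambda_\omega\to E$ and $\gamma:E\to(S\cap U_0)\setminus\{x_0\}$, and $\kappa>0$ such that*
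$$\langle\varphi,y-y_0\rangle\le-\kappa,\qquad\langle\psi,z\rangle\le-\kappa\tag{3.1}$$
*whenever $\lambda\in\Lambda_\omega$, $x\in S$, $\|x-\gamma(\pi(\lambda))\|<\kappa$ and $(y,z)\in H(x)$.*

**Proof.** Choose an open $U_0$ inside the neighborhoods given by optimality and by approachability. By (H3) we may also arrange that
$$\langle\psi,z\rangle<0\quad\text{for }\psi\in\bar\Psi\setminus\Psi_\omega,\quad x\in(S\cap U_0)\setminus\{x_0\},\quad(y,z)\in H(x).\tag{3.2}$$
If $z_0=0$, there are no such $\psi$.

Suppose that $E,\pi,\gamma,\kappa$ exist. Take $\varepsilon<\kappa/(2\mu)$ so small that the $\varepsilon$-neighborhood of $\gamma(E)$ lies in $U_0\setminus\{x_0\}$. Let $\eta=(\eta_1,\eta_2)$ be given by Definition 2.1. On $\Lambda_\omega\times\Lambda_\omega$ consider
$$b(\lambda,\lambda')=\langle\varphi'-\varphi,\eta_1(\pi(\lambda))-y_0\rangle+\langle\psi'-\psi,\eta_2(\pi(\lambda))\rangle.$$
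This function vanishes on the diagonal and is affine in $\lambda'$. It is continuous in $\lambda$ because $\Lambda_\omega$ is norm bounded. Since $\Lambda_\omega$ is compact and convex, Ky Fan's minimax inequality [4] gives $\bar\lambda=(\bar\varphi,\bar\psi)$ with $b(\bar\lambda,\lambda')\le0$ for all $\lambda'\in\Lambda_\omega$.

Put $c=\pi(\bar\lambda)$. Varying the two components of $\lambda'$ separately, we obtain
$$\langle\varphi-\bar\varphi,\eta_1(c)-y_0\rangle\le0\quad(\varphi\in\Phi),\qquad\langle\psi-\bar\psi,\eta_2(c)\rangle\le0\quad(\psi\in\Psi_\omega).$$
Choose $(x,y,z)\in\operatorname{gr}H$ within distance $\varepsilon$ of $(\gamma(c),\eta(c))$. Applying (3.1) with $\bar\lambda$ gives
$$\langle\varphi,y-y_0\rangle\le-\kappa+2\mu\varepsilon<0\quad(\varphi\in\Phi),\qquad\langle\psi,z\rangle\le-\kappa+2\mu\varepsilon<0\quad(\psi\in\Psi_\omega).$$
Together with (3.2), this shows that $y-y_0\in-\operatorname{int}C$ and $z\in G(x)\cap-D$. As $x\in U_0$, optimality is contradicted. □

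**Theorem 3.4** (Fritz John Condition with Fixed Multiplier Coordinates). *Let $(x_0,y_0)$ be a local weak efficient solution of* (P). *Assume* (H1)–(H3), *and let $H$ be $k$-approachable near $x_0$, where $0\le k\le\infty$.*

(i) *If $k<\infty$, then for every continuous $\pi:\Lambda\to\mathbb R^k$ there is $c\in\pi(\Lambda)$ such that*
$$\forall u\in T\quad\exists\lambda\in\Lambda:\qquad\pi(\lambda)=c\quad\text{and}\quad\sigma(\lambda,u)\ge0.$$

(ii) *If $k\ge\min\{d,\dim X-1\}$, there is $\lambda\in\Lambda$ such that $\sigma(\lambda,u)\ge0$ for all $u\in T$.*

**Proof.** We first show that $\sigma$ has no $j$-parameter descent family for any finite $j\le k$. Suppose that $(\omega,\delta,E,\pi,v)$ is one, and take $U_0$ from Lemma 3.3.

Since $\sigma(\lambda,0)=0$, the compact set $v(E)$ does not contain $0$. It lies in a polytope contained in $V$. Hence, for small $t>0$, the mapping $\gamma=x_0+tv$ takes $E$ into $(S\cap U_0)\setminus\{x_0\}$.

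Let $\lambda\in\Lambda_\omega$, $\|x-\gamma(\pi(\lambda))\|<t^2$ and $(y,z)\in H(x)$. For small $t$ we have $x\ne x_0$. By (H1) there is $P\in A_F$ with $y-y_0=P(x-x_0)+o(t)$, uniformly in these choices. Moreover,
$$\langle\varphi,\hat P(x-x_0)\rangle\le-\delta t+\mu Rt^2<0.$$
The operator $P$ is $\hat P$ multiplied by a number at least $1$, so the same upper bound holds for $P$. Therefore $\langle\varphi,y-y_0\rangle\le-\delta t+o(t)$. In the same way,
$$\langle\psi,z\rangle\le\langle\psi,z-z_0\rangle\le-\delta t+o(t).$$
For small $t$ this gives (3.1) with $\kappa=t^2$, contrary to Lemma 3.3.

(i) By Lemma 3.2 and what was just shown, there is $c\in\pi(\Lambda)$ such that $\max\{\sigma(\lambda,u):\lambda\in\Lambda,\ \pi(\lambda)=c\}\ge0$ for all $u\in V$. This maximum is Lipschitz in $u$, so the inequality extends to $T$.

(ii) If $d$ is finite and $d\le k$, apply (i) to a continuous affine injection of $\Lambda$ into $\mathbb R^d$. In the remaining cases $k=\infty$ or $k\ge\dim X-1$.

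Suppose the conclusion fails. By compactness, there are $v_1,\dots,v_l\in V$ and $\delta>0$ such that the open sets $\{\lambda\in\bar\Lambda:\sigma(\lambda,v_i)<-\delta\}$ cover $\Lambda$. They then cover some $\Lambda_\omega$. A subordinate partition of unity yields a continuous mapping $w:\Lambda_\omega\to\operatorname{co}\{v_1,\dots,v_l\}$ with $\sigma(\lambda,w(\lambda))\le-\delta$. In particular, $w$ does not vanish.

Give $X_0=\operatorname{span}\{v_1,\dots,v_l\}$ a polyhedral norm $|\cdot|$, and put $\pi=w/|w|$ and $E=\pi(\Lambda_\omega)$. The unit sphere of $X_0$ is a polyhedron of dimension $j=\dim X_0-1\le k$, so $E$ is a $j$-parameter set. It lies in the polytope spanned by $0$ and the points $v_i/\min|w|$, and
$$\sigma(\lambda,\pi(\lambda))\le-\delta/\max|w|.$$
Taking the inclusion of $E$ as $v$, we obtain a $j$-parameter descent family, a contradiction. □

**Remark 3.5.** Take $k=0$ and asymptotically p-compact approximations. By Remark 3.1(iii), for each $u\in T$ there is $(\varphi,\psi)\in\Lambda$ with $\langle\varphi,Pu\rangle\ge0$ for some $P\in\text{p-}A_F$, or with $\langle\psi,Qu\rangle\ge0$ for some $Q\in\text{p-}A_G$. The multiplier $(\varphi,0)$ or $(0,\psi)$ then satisfies (1.1) and complementary slackness.

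This is the rule of [13, Theorem 3.4], with three changes. First, directions are restricted to $T$; the proof in [13] tacitly uses rays in the domains of the data. Second, $Q$ belongs to $\text{p-}A_G$ rather than $A_G$. Third, (H3) is assumed. The last two changes are necessary. To see this, take $X=Y=\mathbb R$, $C=\mathbb R_+$, $F(x)=\{-x\}$, $A_F=\{-1\}$, $x_0=0$ and $u=1$.

(a) Let $D=\mathbb R_+$, $G(x)=\{x^2\}$ and $A_G=(-1,0)$. The origin is a solution, but (1.1) fails for all $Q\in A_G$.

(b) Let $D=\mathbb R^2_+$, $z_0=(0,-1)$ and $A_G=\{(-a,a):a\ge1\}$. Put $G(x)=\{z_0+(-x,x)\}$ for $x\le0$, and $G(x)=\{(-2,1)\}$ for $x>0$. The origin is a solution, but (1.1) fails for all $Q\in\text{p-}A_G$ and all nonzero multipliers with $\langle\psi,z_0\rangle=0$.

Without (H3), our proofs remain valid with $\bar\Psi$ in place of both $\Psi$ and $\Psi_\omega$, that is, without complementary slackness.

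We now fix the operators as well. Let $Y,Z$ be complete. Denote by $\mathcal A_F,\mathcal A_G$ the closed convex hulls of $\hat A_F,\hat A_G$ in the topology of pointwise convergence. They are compact by (H2) and the theorems of Mazur and Tychonoff. For compact convex approximations they are simply $A_F,A_G$.

A *direction-independent rule with $r$ operators* is a relation
$$\sum_{i=1}^{r_1}\langle\varphi_i,P_iu\rangle+\sum_{j=1}^{r_2}\langle\psi_j,Q_ju\rangle\ge0\quad\text{for all }u\in T,\tag{3.3}$$
where $r_1+r_2\le r$, $P_i\in\mathcal A_F$, $Q_j\in\mathcal A_G$, $\varphi_i\in C^*$, $\psi_j\in D^*$, $\langle\psi_j,z_0\rangle=0$, and the multipliers are not all zero. If $r_1,r_2\le1$, we call it the *single multiplier rule*. For $T=X$ this reads $\varphi\circ P+\psi\circ Q=0$.

**Corollary 3.6** (Direction-Independent Rules). *Let the assumptions of Theorem 3.4 hold, with $Y,Z$ complete.*

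(i) *If $k\ge\min\{d,\dim X-1\}$, the single multiplier rule holds. If, in addition, every $\psi\in\Psi$ has $\sigma_G(\psi,u)<0$ for some $u\in T$, the multiplier of the objective is nonzero.*

(ii) *Let $C=\mathbb R_+^{m_1}$, let $D$ be the nonnegative orthant of a finite-dimensional $Z$, and let $z_0$ have $m_2$ zero coordinates. Put $m=m_1+m_2$, so that $d=m-2$ if $m_2\ge1$ and $d=m-1$ if $m_2=0$. Then there is a direction-independent rule with $m-\min\{k,d\}$ operators.*

**Proof.** Suppose that $\varphi^1,\dots,\varphi^{r_1}\in\Phi$ and $\psi^1,\dots,\psi^{r_2}\in\Psi$ satisfy
$$\max\big\{\max_i\sigma_F(\varphi^i,u),\ \max_j\sigma_G(\psi^j,u)\big\}\ge0\quad\text{for all }u\in T.\tag{3.4}$$
The sets $\varphi^i\circ\mathcal A_F$ and $\psi^j\circ\mathcal A_G$ are convex and weak\* compact in $X^*$. Hence so is the convex hull $K$ of their union, and the left side of (3.4) is the support function of $K$. If $K$ missed the polar cone $T^*$, strict separation would give $u\in T$ violating (3.4). So $K$ meets $T^*$, which is (3.3).

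(i) Theorem 3.4(ii) gives (3.4) with a single pair $(\varphi^1,\psi^1)$. If the multiplier of the objective in (3.3) vanished, we would have $\sigma_G(\psi^1,u)\ge0$ for all $u\in T$.

(ii) Take $e_C,e_D$ with all coordinates equal to $1$. Then $\Phi,\Psi$ are standard simplices with $m_1,m_2$ vertices. Let $\pi$ list $k_1\le m_1-1$ coordinates of $\varphi$ and $k_2\le m_2-1$ active coordinates of $\psi$, where $k_1+k_2=\min\{k,d\}$. If $m_2=0$, take $k_2=0$.

Every fiber of $\pi$ is a product of simplices with at most $m_1-k_1$ and $m_2-k_2$ vertices. Since $\sigma_F,\sigma_G$ are convex in the multipliers, Theorem 3.4(i) gives (3.4) for the vertices of one fiber. □

The next example shows the gain over [13] for nowhere continuous data.

**Example 3.7.** Let $X=Y=\mathbb R^2$ and $C=\mathbb R^2_+$, with an inactive constraint, so that $d=1$. For a function $b:\mathbb R^2\to[-1,1]$ put $F(x)=\{P_{b(x)}x\}$, where
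$$P_\beta(\tau,\xi)=\big(\xi+\beta\tau-\tfrac12\tau,\ -\xi-\beta\tau-\tfrac12\tau\big).$$
The set $A_F=\{P_\beta:|\beta|\le1\}$ is a compact convex approximation at the origin. For $u=(\tau,\xi)$, the largest coordinate of any point of $A_F(u)$ is $|\xi|+|\tau|-\tau/2\ge0$. So the condition of [13, Theorem 3.4] is satisfied, whatever $b$ is.

However, $\varphi\circ P_\beta=0$ forces $\varphi_1=\varphi_2$ and then $\varphi=0$. By Proposition 2.3(iii) and Corollary 3.6, the origin is not a local weak efficient solution for any $b\in W^{1,1}_{\rm loc}$.

One admissible choice is $b(x)=\sin\sum_i2^{-i}|x-a_i|^{-1/2}$, with $(a_i)$ dense in $\mathbb R^2$ and $b=0$ where the series diverges. On every disc the sum is an essentially unbounded $W^{1,1}$ function, and its essential range is an interval. Hence $b$ is nowhere continuous.

Some regularity is needed. If $b=1$ for $\tau\xi\ge0$ and $b=-1$ otherwise, then $|\xi+b\tau|=|\xi|+|\tau|$, and the origin is a weak efficient solution.

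The same lemmas yield a second-order rule. Let $B_F,B_G$ be nonempty sets of continuous bilinear mappings from $X\times X$ to $Y,Z$, respectively. We truncate pairs jointly:
$$(\hat P,\hat M)=(P,M)/\max\{1,(\|P\|+\|M\|)/R\}.$$
We replace (H1) and (H2) by the following hypotheses.

**(H1′)** Uniformly for $(y,z)\in H(x)$, the distance from $y-y_0$ to $A_F(x-x_0)+B_F(x-x_0,x-x_0)$ is $o(\|x-x_0\|^2)$. The same holds for $z-z_0$ with $A_G,B_G$.

**(H2′)** For all $u,w\in X$, the set $\{\hat Pw+\hat M(u,u):P\in A_F,\ M\in B_F\}$ and its analogue for $G$ are relatively compact.

Define
$$\sigma_u(\lambda,w)=\max\Big\{\sup_{A_F\times B_F}\langle\varphi,\hat Pw+\hat M(u,u)\rangle,\ \sup_{A_G\times B_G}\langle\psi,\hat Qw+\hat N(u,u)\rangle\Big\}.$$

**Theorem 3.8** (Second-Order Necessary Condition). *Let $(x_0,y_0)$ be a local weak efficient solution of* (P). *Assume* (H1′), (H2′) *and* (H3), *and let $H$ be $k$-approachable near $x_0$, with $k<\infty$. Let $u\in V\setminus\{0\}$ satisfy $A_F(u)\subseteq-C$ and $z_0+A_G(u)\subseteq-D$.*

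(i) *For every continuous $\pi:\Lambda\to\mathbb R^k$ there is $c$ such that each $w\in T$ admits $\lambda\in\Lambda$ with $\pi(\lambda)=c$ and $\sigma_u(\lambda,w)\ge0$.*

(ii) *Suppose that $k\ge d$ and that $A_F,A_G,B_F,B_G$ are convex and norm compact. Then there are $P,Q,M,N$ in these sets, respectively, and $(\varphi,\psi)\in(C^*\times D^*)\setminus\{0\}$ such that*
$$\varphi\circ P+\psi\circ Q\in T^*,\qquad\langle\psi,z_0\rangle=0,\qquad\langle\varphi,M(u,u)\rangle+\langle\psi,N(u,u)\rangle\ge0.$$

**Proof.** (i) The function $\sigma_u$ is continuous in $\lambda$, and convex and uniformly Lipschitz in $w$. By Lemma 3.2 it suffices to exclude a $k$-parameter descent family $(\omega,\delta,E,\pi,v)$ for $\sigma_u$.

Given such a family, take $U_0$ from Lemma 3.3 and put $\gamma=x_0+tu+t^2v$. This is the midpoint of $x_0+2tu$ and $x_0+2t^2v$. So for small $t$ it takes values in $(S\cap U_0)\setminus\{x_0\}$.

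Let $\lambda\in\Lambda_\omega$, $w=v(\pi(\lambda))$, $x=x_0+tu+t^2w+\xi$ with $\|\xi\|<t^3$, and $(y,z)\in H(x)$. By (H1′), for some $P\in A_F$ and $M\in B_F$,
$$y-y_0=tPu+a+o(t^2),\qquad a=P(t^2w+\xi)+M(x-x_0,x-x_0).$$
Replacing $(P,M)$ by $(\hat P,\hat M)$ multiplies $a$ by a number in $(0,1]$ and turns it into
$$t^2\big(\hat Pw+\hat M(u,u)\big)+O(t^3).$$
All remainders are uniform. Hence $\langle\varphi,a\rangle\le-\delta t^2/2$ for small $t$. Since $Pu\in-C$, we get $\langle\varphi,y-y_0\rangle\le-\delta t^2/2+o(t^2)$.

The same bound holds for $\langle\psi,z\rangle$, because $z_0+tQu=(1-t)z_0+t(z_0+Qu)\in-D$ for every $Q\in A_G$. Thus (3.1) holds with $\kappa=t^3$ for small $t$, contrary to Lemma 3.3.

(ii) Take $R$ large and $\pi$ injective. Part (i) gives one $(\varphi,\psi)\in\Lambda$ that serves all $w\in T$. Let $K\subseteq X^*\times\mathbb R$ be the convex hull of all pairs
$$(\varphi\circ P,\langle\varphi,M(u,u)\rangle)\quad\text{and}\quad(\psi\circ Q,\langle\psi,N(u,u)\rangle).$$
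It is compact, and $\max_{(x^*,\beta)\in K}(\langle x^*,w\rangle+\beta)\ge0$ for every $w\in T$. The minimax theorem [17] gives one $(x^*,\beta)\in K$ for which this inequality holds for all $w\in T$. Since $T$ is a cone, $x^*\in T^*$ and $\beta\ge0$. Finally, absorb the two convex coefficients into $\varphi$ and $\psi$. □

For bounded $A_F,A_G$, the case $k=0$, $w=0$ of (i) corresponds to [13, Theorem 3.8], with the changes described in Remark 3.5. Part (ii) adds that the multipliers in the second-order inequality also satisfy the first-order rule.

## 4. Sharpness of the conditions

In this section all spaces are finite dimensional, $S=X$, $x_0=0$ and $y_0=0$. The data are single-valued, with $F=\{f\}$, $G=\{g\}$ and $H=\{(f,g)\}$. The approximations are compact and convex, so (H1)–(H3) hold. We begin with a regularity lemma for the examples.

**Lemma 4.1.** *Let $O\subseteq\mathbb R^n$ be open, and let $\beta:O\to\mathbb R$ and $\nu:O\to\mathbb R^m$ be locally Lipschitz. If $\mathbf 1_{\{\beta\ne0\}}|\nu|^{-sp}$ is locally integrable, then $w=\beta\nu/|\nu|$, taken to be $0$ where $\beta=0$, belongs to $W^{s,p}_{\rm loc}(O)$.*

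**Proof.** On a relatively compact subset we have, for almost all $x,x'$,
$$|w(x)-w(x')|\le c|x-x'|+c\,\mathbf 1_{\{\beta\ne0\}}(x)\min\{1,|x-x'|/|\nu(x)|\}.$$
For $s<1$, raise this to the power $p$, divide by $|x-x'|^{n+sp}$ and integrate in $x'$. The result is at most a constant times $1+\mathbf 1_{\{\beta\ne0\}}(x)|\nu(x)|^{-sp}$, which is integrable.

For $s=1$, the locally Lipschitz mappings $\beta\nu/(|\nu|^2+\varepsilon^2)^{1/2}$ converge to $w$ almost everywhere and locally boundedly as $\varepsilon\to0$. Their gradients are locally dominated by $c(1+\mathbf 1_{\{\beta\ne0\}}/|\nu|)\in L^p$. Hence the gradients are weakly relatively compact in $L^p$, and $w\in W^{1,p}_{\rm loc}$. □

**Theorem 4.2** (Sharpness of the Thresholds). *Fix finite-dimensional $Y,Z$, the cones $C,D$ and a point $z_0\in-D$. Let $1\le j\le\min\{d,n-1\}$. There is a problem on $\mathbb R^n$ with $g(0)=z_0$ and compact convex approximations such that:*

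(i) *$(0,0)$ is a weak efficient solution;*

(ii) *$(f,g)$ is $(j-1)$-approachable and belongs to $W^{s,p}_{\rm loc}(\mathbb R^n)$ whenever $sp<j$;*

(iii) *for some linear $\pi:\Lambda\to\mathbb R^j$, every $c\in\pi(\Lambda)$ admits $u$ with $\sigma(\lambda,u)<0$ for all $\lambda\in\pi^{-1}(c)$.*

*In particular, the single multiplier rule fails.*

**Proof.** Take $\varphi_0$ in the relative interior of $\Phi$. Let $Y_0$ be a complement, in $\ker\varphi_0$, of the annihilator of $\Phi$. Then $\dim Y_0=\dim\Phi$. A nonzero $\xi\in Y_0$ defines a linear function that vanishes at $\varphi_0$ but not on all of $\Phi$. Therefore $\max_{\varphi\in\Phi}\langle\varphi,\xi\rangle>0$. Construct $Z_0$ from $\Psi$ in the same way.

Choose subspaces $Y_1\subseteq Y_0$ and $Z_1\subseteq Z_0$ of total dimension $j$, and give $W=Y_1\times Z_1$ a product Euclidean norm. By compactness there is $\varepsilon>0$ such that every unit vector $\theta=(\theta_1,\theta_2)\in W$ satisfies
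$$\max\big\{\max_{\Phi}\langle\varphi,\theta_1\rangle,\ \max_\Psi\langle\psi,\theta_2\rangle\big\}\ge2\varepsilon.\tag{4.1}$$

Let $X=\mathbb R\times W\times\mathbb R^{n-j-1}$, with points $x=(\tau,\xi,\zeta)$. Put $\theta=\xi/|\xi|$, using a fixed unit vector if $\xi=0$, and define
$$f(x)=\xi_1+|\tau|\theta_1-\varepsilon\tau e_C,\qquad g(x)=z_0+\xi_2+|\tau|\theta_2-\varepsilon\tau e_D.$$
As approximations take
$$A_F=\{x\mapsto\xi_1+\tau(v_1-\varepsilon e_C):v_1\in Y_1,\ |v_1|\le1\},$$
$$A_G=\{x\mapsto\xi_2+\tau(v_2-\varepsilon e_D):v_2\in Z_1,\ |v_2|\le1\}.$$
Then $f(x)\in A_F(x)$ and $g(x)-z_0\in A_G(x)$.

We have $\xi+|\tau|\theta=(|\xi|+|\tau|)\theta$. By (4.1), some $\langle\varphi,f(x)\rangle$ or some $\langle\psi,g(x)\rangle$ is at least $2\varepsilon(|\xi|+|\tau|)-\varepsilon\tau$. This number is positive unless $(\tau,\xi)=0$, in which case $f(x)=0$. This proves (i).

The data are continuous outside the subspace $\{\xi=0\}$ of codimension $j$, and $|\xi|^{-sp}$ is locally integrable for $sp<j$. So (ii) follows from Proposition 2.3(ii) and Lemma 4.1.

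Let $\pi(\varphi,\psi)=(c_1,c_2)\in W$ represent the restrictions of $\varphi,\psi$ to $Y_1,Z_1$. For $c=\pi(\varphi,\psi)$ and $u=(1,-c/\varepsilon,0)$,
$$\sigma_F(\varphi,u)=-|c_1|^2/\varepsilon+|c_1|-\varepsilon\le-3\varepsilon/4.$$
The same bound holds for $\sigma_G(\psi,u)$, which proves (iii). The single multiplier rule would give some $\lambda\in\Lambda$ with $\sigma(\lambda,u)\ge0$ for all $u$, so it fails. □

The sharpness of the operator count needs a different construction, because any few multipliers must now have a common descent direction.

**Theorem 4.3** (Sharpness of the Number of Operators). *Let $m_1\ge1$, $m_2\ge0$, $m=m_1+m_2$ and $0\le k\le m-2$. There is a finite-dimensional problem with $C=\mathbb R^{m_1}_+$, $D=\mathbb R^{m_2}_+$, $z_0=0$ and compact convex approximations such that:*

(i) *$(0,0)$ is a weak efficient solution;*

(ii) *there is no direction-independent rule with $m-k-1$ operators;*

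(iii) *$(f,g)\in W^{s,p}_{\rm loc}(X\setminus\{0\})$ whenever $sp<k+1$; in particular, $(f,g)$ is $k$-approachable.*

**Proof.** Let $X$ be the space of symmetric block-diagonal matrices $M=\operatorname{diag}(M_1,M_2)$ with blocks of orders $m_1,m_2$. The second block is absent if $m_2=0$. Identify $Y\times Z$ with Euclidean $\mathbb R^m$, and let $e=(e_C,e_D)=(1,\dots,1)$. Using the spectral norm, define
$$\varrho(M)=(k+\tfrac12)\|M\|-\operatorname{tr}M,\qquad\beta=\max\{0,-\varrho\},\qquad\Omega=\{\varrho<0\}.$$
The function $\varrho$ is sublinear.

For $M\ne0$ write $\bar M=M/\|M\|$. If $M\in\Omega$ and $t$ is the $(k+1)$th largest eigenvalue of $\bar M$, then
$$k+\tfrac12<\operatorname{tr}\bar M\le k+(m-k)t.$$
Hence $\bar M$ has at least $k+1$ eigenvalues greater than $1/(2m)$.

Put $\chi(t)=\max\{0,t-1/(4m)\}$ and $\nu(M)=\chi(\bar M)e$. For $M\in\Omega$, let $\theta(M)=\nu(M)/|\nu(M)|$ if $\nu(M)\ne0$. Otherwise let $\theta(M)$ be any unit vector in the range of $\chi(\bar M)$. Since $\chi(\bar M)$ is positive semidefinite, $\langle\theta(M),e\rangle\ge0$ in both cases. Therefore
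$$1\le\sum_i|\theta_i|\le2\sum_i\max\{\theta_i,0\}\le2m\max_i\theta_i.\tag{4.2}$$
Define
$$(f,g)(M)=\varrho(M)e+3m\beta(M)\theta(M),$$
where the second term is zero outside $\Omega$.

For $M\in\Omega$, the vector $\theta(M)$ lies in the span of the eigenvectors of $M$ with eigenvalues above $\|M\|/(4m)$. Also $\beta(M)\le m\|M\|$. Hence $3m\beta(M)\theta(M)=Mv$ for some $v$ with $|v|\le12m^3$. Let $\partial\varrho(0)$ be the compact convex set of linear minorants of $\varrho$. It follows that
$$A_F=\{M\mapsto\ell(M)e_C+M_1v_1:\ \ell\in\partial\varrho(0),\ |v_1|\le12m^3\},$$
$$A_G=\{M\mapsto\ell(M)e_D+M_2v_2:\ \ell\in\partial\varrho(0),\ |v_2|\le12m^3\}$$
are compact convex approximations, with zero remainder.

(i) Outside $\Omega$ all coordinates of $f$ are nonnegative. In $\Omega$, (4.2) shows that some coordinate of $(f,g)$ is at least $-\beta+\frac32\beta>0$. So no feasible $M$ has $f(M)\in-\operatorname{int}C$.

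(ii) Consider multipliers $\varphi_i,\psi_j$, at most $m-k-1$ in total and not all zero. Let $M$ be the orthogonal projection onto the orthogonal complement of all the vectors $(\varphi_i,0)$ and $(0,\psi_j)$. It is block diagonal and has rank at least $k+1$, so $\varrho(M)\le-1/2$.

Since $M_1\varphi_i=0$ and $M_2\psi_j=0$, all $P\in A_F$ and $Q\in A_G$ satisfy
$$\langle\varphi_i,P(M)\rangle\le-\tfrac12\langle\varphi_i,e_C\rangle,\qquad\langle\psi_j,Q(M)\rangle\le-\tfrac12\langle\psi_j,e_D\rangle.$$
Thus (3.3) fails at $u=M$.

(iii) A Lipschitz scalar function acts on symmetric matrices as a Lipschitz mapping in the Frobenius norm. So $\nu$ is locally Lipschitz on $X\setminus\{0\}$. By Lemma 4.1, it suffices to show that $|\nu|^{-sp}$ is integrable on $\Omega_a=\Omega\cap\{\|M\|<a\}$ for each $a>0$.

Let $U$ be Haar distributed on the block-diagonal group $O(m_1)\times O(m_2)$. Conjugation by $U$ preserves both $\Omega_a$ and Lebesgue measure on $X$. Fix $M\in\Omega$, and let $\Pi$ be the spectral projection of $\bar M$ for the eigenvalues greater than $1/(2m)$. It is block diagonal, has rank at least $k+1$, and
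$$|\nu(U^{\mathsf T}MU)|=|\chi(\bar M)Ue|\ge|\Pi Ue|/(4m).$$

Let $\zeta=(\zeta_1,\zeta_2)$ be uniformly distributed on the unit sphere of $\mathbb R^m$. Then $Ue$ has the same law as
$$\big(\sqrt{m_1}\,\zeta_1/|\zeta_1|,\ \sqrt{m_2}\,\zeta_2/|\zeta_2|\big).$$
Because $\Pi$ is block diagonal, it maps this vector to one of norm at least $|\Pi\zeta|$. So, for a fixed orthogonal projection $\Pi_0$ of rank $k+1$,
$$\mathbb E\,|\nu(U^{\mathsf T}MU)|^{-sp}\le(4m)^{sp}\,\mathbb E\,|\Pi_0\zeta|^{-sp}.$$
The right side does not depend on $M$ and is finite for $sp<k+1$. Integrating over $\Omega_a$ and using Tonelli's theorem proves the required integrability. Approachability follows from Proposition 2.3. □

**Corollary 4.4.** *Consider local weak efficient solutions of single-valued problems on $\mathbb R^n$, with finite-dimensional $Y,Z$ and compact convex approximations, whose data are of class $W^{s,p}_{\rm loc}$ on a punctured neighborhood of the solution.*

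(i) *For fixed $n$, $C$, $D$ and $z_0$, the single multiplier rule holds at all such solutions if and only if $sp\ge\min\{d,n-1\}$.*

(ii) *For componentwise orders with $m_1$ objectives and $m_2$ active constraints, and $m=m_1+m_2$, the least $r$ such that all such solutions, for all $n$, satisfy a direction-independent rule with $r$ operators is*
$$r=\begin{cases}\max\{m-\lfloor sp\rfloor,\,2\}&\text{if }m_2\ge1,\\ \max\{m-\lfloor sp\rfloor,\,1\}&\text{if }m_2=0.\end{cases}$$

**Proof.** The positive assertions follow from Proposition 2.3(iii) and Corollary 3.6 with $k=\lfloor sp\rfloor$. Necessity in (i) is Theorem 4.2 with $j=\min\{d,n-1\}$.

In (ii), Theorem 4.3 gives the lower bound when $\lfloor sp\rfloor\le m-2$. Otherwise the bound $1$ is trivial. For $m_2\ge1$, the bound $2$ follows from the problem $f(x)=xe_C$, $g(x)=-xe_D$ on $\mathbb R$, with the derivatives as approximations. □
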